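# Exponential Families with Quadratic Variance in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the natural exponential families on $\mathbb R^d$ whose covariance matrix is a polynomial of degree at most two in the mean. Morris found the six such families on the line in 1982, and Letac posed the multivariate problem in 1989. Earlier classifications restrict the form of the polynomial. We show that, with no such restriction, every quadratic family is an affine image of a product of Casalis's simple quadratic families and Wishart families on symmetric cones. The proof expands the second moment of the likelihood ratio by polynomial degree and reads a Lie algebra of symmetries off this expansion. As consequences, we obtain the $d$-dimensional forms of the Laha–Lukacs theorem on quadratic regression and of Meixner's theorem on orthogonal polynomials.

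## 1 Introduction

Suppose that a random vector is drawn from a natural exponential family, and that each entry of its covariance matrix is a polynomial of degree at most two in its mean. What can its law be? On the real line, Morris [1] showed that there are six answers: the Gaussian, Poisson, binomial, negative binomial, gamma and hyperbolic families. The same six appear in the theory of orthogonal polynomials [2], in regression characterizations [3], and in diagonal expansions of bivariate laws [4].

The question in $\mathbb R^d$ was posed by Letac [5], and Casalis solved two main cases. If the variance function is a *homogeneous* quadratic, the family is a Wishart family on a symmetric cone [6]. If its quadratic part is a scalar multiple of $mm^\top$, the family is called *simple* and belongs to one of $2d+4$ types [7]. A general quadratic part has order $d^4$ coefficients and may be accompanied by lower-order terms. To our knowledge, the general problem has remained open. We settle it by proving that every irreducible quadratic family is either simple or Wishart.

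A related idea appears in the work of Oren-Loberman, Paslev and Huleihel [8] on testing dependence between weighted graphs. They treat the likelihood ratio as a kernel. They observe that when conditional expectation preserves polynomial degree, components of different degrees are orthogonal [8, Lemma 5], and they use this to bound a second moment degree by degree for a given law. We use a similar decomposition to constrain an unknown law. It splits one differential identity for the second moment into three, and these produce a Lie algebra that preserves the quadratic part of the variance. For an irreducible family, a rank-one matrix in the complexification of this algebra forces the family to be simple. The absence of such a matrix forces it to be Wishart.

**Related work.** The closest results are [5, 6, 7]. Other multivariate classifications treat variance functions whose $i$th diagonal entry depends only on $m_i$ [9], or which equal a multiple of $mm^\top$ plus a scalar function times a fixed matrix [10]. Pommeret [11] showed that quadratic variance is equivalent to orthogonality, across degrees, of the derivatives of the likelihood. Thus Lemma 2 below and the equivalence of (i) and (iv) in Theorem 2 are essentially known, and we include their short proofs. On the line, this orthogonality was applied to low-degree testing in [12].

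Two tools come from the theory of transitive Lie algebras [13, 14]: the rank-one criterion for finite type, and the use of the Killing form to bound a prolongation. We prove the versions we need in Lemmas 5 and 6. The link between quadratic vector fields and Jordan algebras goes back to Kantor, Koecher and Tits.

**Notation.** We write $\langle x,y\rangle=\sum_i x_iy_i$, and extend all multilinear maps complex-multilinearly when needed. For a vector field $F:\mathbb R^d\to\mathbb R^d$, $F'$ is its Jacobian, and $[F,H]\triangleq H'F-F'H$. A vector $u$ is identified with a constant field and a matrix $h$ with the field $m\mapsto hm$. On functions of $(z,w)\in\mathbb R^d\times\mathbb R^d$, a field acts through $F^z\triangleq\langle F(z),\nabla_z\rangle$ or $F^w\triangleq\langle F(w),\nabla_w\rangle$. For a constant field $u$ we write $\partial_u^z$ and $\partial_u^w$.

## 2 Problem Formulation

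**Probabilistic model.** Let $\mu$ be a positive measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane. Assume that
$$k(\theta)\triangleq\log\int e^{\langle\theta,x\rangle}\mu(\mathrm dx)$$
is finite on a set with nonempty interior $\Theta$. The *natural exponential family* generated by $\mu$ consists of the laws $e^{\langle\theta,x\rangle-k(\theta)}\mu(\mathrm dx)$, for $\theta\in\Theta$. Each member generates the same family.

The mean map $\nabla k$ is an analytic diffeomorphism from $\Theta$ onto an open connected set $\mathcal M$. Let $\psi$ be its inverse, and let $\mathcal P_m$ be the member with mean $m$. The covariance matrix of $\mathcal P_m$ is the *variance function*
$$V(m)\triangleq\nabla^2k(\psi(m)).$$

**Classification problem.** A family is *quadratic* if the entries of $V$ are polynomials of degree at most two. Invertible affine images, products, and factors of quadratic families are quadratic. A family is *irreducible* if it is not an affine image of a product of two families of positive dimension. The goal is to list the irreducible quadratic families.

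We call the following families *basic*. They are specified by $k$, with $p>0$ and $N$ a positive integer.

- **(F1)** Gaussian and Poisson, with $d=1$: $\theta^2/2$ and $e^\theta$.
- **(F2)** Multinomial: $N\log\big(1+\sum_{i\le d}e^{\theta_i}\big)$.
- **(F3)** Negative multinomial: $-p\log\big(1-\sum_{i\le d}e^{\theta_i}\big)$.
- **(F4)** Negative multinomial–gamma–Gaussian, for $0\le j\le d-1$:
$$-p\log\Big(-\theta_{j+1}-\sum_{i\le j}e^{\theta_i}-\tfrac12\sum_{i\ge j+2}\theta_i^2\Big).$$
- **(F5)** Negative multinomial–hyperbolic: $-p\log\big(\cos\theta_d-\sum_{i<d}e^{\theta_i}\big)$, with $|\theta_d|<\pi/2$.
- **(F6)** Wishart: $-p\log\det(-\theta)$ on a simple Euclidean Jordan algebra of rank at least two, with $p$ as in Fact 2(c) below.

A *Euclidean Jordan algebra* is a Euclidean space with a commutative bilinear product $x\circ y=L(x)y$ and a unit $e$, such that each $L(x)$ is symmetric and commutes with $L(x^2)$. It is *simple* if it has no nontrivial ideal. The simple algebras of rank $r\ge2$ are:

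- the $r\times r$ Hermitian matrices over the reals, complex numbers or quaternions;
- the $3\times3$ Hermitian matrices over the octonions;
- the Lorentz algebras, one in each dimension $d\ge3$.

Let $\Omega$ be the interior of the cone of squares, let $P(x)\triangleq2L(x)^2-L(x^2)$, and define $\delta$ by $d=r+\delta r(r-1)/2$. We rely on two published results.

**Fact 1** (Casalis [7]). *Suppose that $V(m)=a\,mm^\top+B(m)+C$, with $a\in\mathbb R$, $B$ linear and $C$ constant. Then the family is an affine image either of a product of families (F1), or of one of (F2)–(F5).*

**Fact 2** ([15, Chapters II, III and VII]). *In a simple Euclidean Jordan algebra, the following hold.*

*(a) The inner product is a positive multiple of $\operatorname{tr}(x\circ y)$.*

*(b) On $\Omega$, the gradient of $\log\det x$ with respect to $\operatorname{tr}(x\circ y)$ is $x^{-1}$, and the Jacobian of $x\mapsto x^{-1}$ is $-P(x^{-1})$.*

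*(c) (Gindikin.) For $p>0$, the function $\det(-\theta)^{-p}$ on $-\Omega$ is the Laplace transform of a positive measure if and only if $p\in\{\delta/2,\delta,\dots,(r-1)\delta/2\}$ or $p>(r-1)\delta/2$.*

## 3 Main Results

We first state the classification and then its consequences. The proofs are in Section 4.

**Classification.**

**Theorem 1** (Quadratic families). *For every $d\ge1$, the irreducible quadratic families on $\mathbb R^d$ are exactly the invertible affine images of (F1)–(F6). Consequently, a natural exponential family is quadratic if and only if it is an invertible affine image of a product of basic families.*

**Remark 1.** Each factor has its own parameter $p$ or $N$. Apart from these parameters and affine maps, there are finitely many quadratic families in each dimension. In the plane, a quadratic family is simple or is a product of two of Morris's families. In any dimension, a discrete quadratic family has only Poisson, multinomial and negative multinomial factors. One with bounded support has only multinomial factors.

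The proof studies the second-moment kernel, namely, the expectation under a fixed member of the product of two likelihood ratios. The next examples show the two forms that it can take in an irreducible family.

**Example 1** (Simple case). Take a simple family with coefficient $a$, and a reference member with mean $0$ and covariance $I$. For members with small means $z,w$, the kernel is $(1-a\langle z,w\rangle)^{-1/a}$, read as $e^{\langle z,w\rangle}$ when $a=0$. This follows from (6) below, which determines the kernel recursively. It is invariant under $(z,w)\mapsto(gz,g^{-\top}w)$ for every invertible $g$.

**Example 2** (Wishart case). Take real symmetric matrices, the reference member with mean $pI$, and members with means $p(I+z)$ and $p(I+w)$. For small $z,w$, the kernel is
$$\Big[\det(I+z)\det\big((I+z)^{-1}+(I+w)^{-1}-I\big)\det(I+w)\Big]^{-p}=\det(I-zw)^{-p}.$$
It is invariant under $(z,w)\mapsto(gzg^\top,g^{-\top}wg^{-1})$. These maps form a small subgroup of the linear maps of the sample space.

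**Polynomial regression and orthogonal polynomials.** A standard way to make two random vectors dependent is to give them a common summand. The next result lists the laws for which this construction has polynomial regression, the property behind the low-degree analysis in [8]. For $d=1$ it reduces to results of [2, 3, 4].

**Theorem 2** (Characterizations). *Let $\mathcal Q$ be a probability law on $\mathbb R^d$ with finite and nonsingular covariance. Let $U,W,W'$ be independent with law $\mathcal Q$, and put $X=U+W$ and $Y=U+W'$. The following are equivalent.*

*(i) $\mathcal Q$ is an invertible affine image of a product of members of basic families.*

*(ii) $\mathcal Q$ has all moments, and for every polynomial $f$, $\mathbb E[f(Y)\mid X]$ is a polynomial in $X$ of degree at most $\deg f$.*

*(iii) The entries of $\mathbb E[UU^\top\mid U+W]$ are polynomials of degree at most two in $U+W$.*

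*(iv) $\mathcal Q$ has a finite Laplace transform near $0$, and there are maps $c$ and $\varphi$, analytic near $0$, with $c(0)=1$, $\varphi(0)=0$ and $\varphi'(0)$ invertible, such that the polynomials defined by*
$$c(z)e^{\langle\varphi(z),x\rangle}=\sum_\alpha z^\alpha S_\alpha(x)$$
*satisfy $\mathbb E[S_\alpha(U)S_\beta(U)]=0$ whenever $|\alpha|\ne|\beta|$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

Appendix A checks that the basic families are quadratic and irreducible. By induction on the dimension, every family is an affine image of a product of irreducible ones. It therefore suffices to show that an irreducible quadratic family is an affine image of a basic one.

#### 4.1.1 Preliminaries on cumulants

Fix a member $\mathcal Q$ of a quadratic family. After an affine map, it has mean $0$ and covariance $I$. We take $\mu=\mathcal Q$, so that $k(0)=0$, $\psi(0)=0$ and $\psi'(0)=I$. Write
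$$V(m)=I+B(m)+A(m),$$
where $B$ is linear, $A$ is homogeneous quadratic, and both take values in the symmetric matrices. Let $A(x,y)$ be the symmetric bilinear map with $A(x,x)=A(x)$. Define the form $R$ and the matrices $D(x,u)$ by
$$R(x,y;u,v)\triangleq\langle A(x,y)u,v\rangle,\qquad D(x,u)y\triangleq2A(x,y)u.$$
The form $R$ is symmetric in $(x,y)$ and in $(u,v)$, and $\langle D(x,u)y,v\rangle=2R(x,y;u,v)$.

We also use the vector fields $V_u(m)\triangleq V(m)u$ and $A_u(m)\triangleq A(m)u$. Directly from the definitions,
$$A_v'(m)=D(m,v),\qquad[u,A_v]=D(u,v).\tag{1}$$
Let $\kappa_3$ and $\kappa_4$ be the third and fourth derivatives of $k$ at $0$. They are totally symmetric forms.

**Lemma 1.** *We have $[V_u,V_v]=0$ for all $u,v$, and*
$$\kappa_3(x,u,v)=\langle B(x)u,v\rangle,\qquad \kappa_4(x,y,u,v)=2R(x,y;u,v)+\langle B(x)y,B(u)v\rangle.\tag{2}$$
*In particular,*
$$B(x)y=B(y)x,\qquad R(x,y;u,v)=R(u,v;x,y),\qquad D(x,u)^\top=D(u,x).\tag{3}$$

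*Proof.* Differentiate $\nabla^2k=V(\nabla k)$ in the direction $x$. With $m=\nabla k(\theta)$, this gives
$$k'''(\theta)(x,u,v)=\langle V_u'(m)V_x(m),v\rangle.$$
The left side is symmetric in $x$ and $u$. Hence the polynomial field $[V_x,V_u]$ vanishes on $\mathcal M$, and so everywhere. Setting $\theta=0$ gives the formula for $\kappa_3$.

A further derivative in the direction $y$ at $\theta=0$ gives
$$\kappa_4(x,y,u,v)=2R(x,y;u,v)+\langle B(B(y)x)u,v\rangle.$$
By the symmetry of $\kappa_3$, the last term equals $\langle B(x)y,B(u)v\rangle$. The symmetry of $\kappa_3$ and $\kappa_4$ now gives (3). ∎

#### 4.1.2 The second-moment kernel

For $z$ near $0$, consider the likelihood kernel and its Taylor expansion,
$$\mathcal L(z,x)\triangleq\frac{\mathrm d\mathcal P_z}{\mathrm d\mathcal Q}(x)=e^{\langle\psi(z),x\rangle-k(\psi(z))}=\sum_\alpha z^\alpha\mathscr P_\alpha(x).$$
Since $\psi(0)=0$, each $\mathscr P_\alpha$ is a polynomial of degree at most $|\alpha|$. For $U\sim\mathcal Q$, put
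$$G(z,w)\triangleq\log\mathbb E[\mathcal L(z,U)\mathcal L(w,U)]=k(\psi(z)+\psi(w))-k(\psi(z))-k(\psi(w)).\tag{4}$$
The Laplace transform of $\mathcal Q$ is finite near $0$, which justifies differentiating under the expectations below.

**Lemma 2.** *For every polynomial $f$, the function $g_f(z)\triangleq\mathbb E[f(U)\mathcal L(z,U)]$ is a polynomial of degree at most $\deg f$. Moreover, $\mathbb E[\mathscr P_\alpha(U)\mathscr P_\beta(U)]=0$ when $|\alpha|\neq|\beta|$, and $G=\sum_{n\ge1}G_n$, where $G_n$ is homogeneous of degree $n$ in $z$ and of degree $n$ in $w$.*

*Proof.* Differentiating with respect to the natural parameter in the direction $u$ gives
$$g_{\langle u,\cdot\rangle f}(z)=\langle u,z\rangle g_f(z)+\langle V(z)u,\nabla g_f(z)\rangle.$$
Since $V$ is quadratic, the right side raises the degree by at most one. The first claim follows by induction from $g_1=1$.

The coefficient of $z^\alpha$ in $g_f$ is $\mathbb E[f(U)\mathscr P_\alpha(U)]$. Hence $\mathscr P_\alpha$ is orthogonal to every polynomial of degree less than $|\alpha|$, which proves the second claim.

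The coefficient of $z^\alpha w^\beta$ in $e^G$ is $\mathbb E[\mathscr P_\alpha(U)\mathscr P_\beta(U)]$. Thus $e^G$ has constant term $1$ and contains only monomials with $|\alpha|=|\beta|$. Its logarithm then contains only such monomials as well. ∎

#### 4.1.3 Symmetries of the quadratic part

Let $\widehat A$ be the linear operator on symmetric matrices with $\widehat A(zz^\top)=A(z)$. By (3), it is self-adjoint for the trace inner product. The invertible real matrices $g$ for which $Z\mapsto gZg^\top$ commutes with $\widehat A$ form a closed group that is stable under transposition. Let $\mathcal G$ be its identity component. Its Lie algebra is
$$\mathfrak s\triangleq\{h:\ 2A(hz,z)=hA(z)+A(z)h^\top\ \text{ for all }z\}.$$
This algebra contains $I$ and is stable under transposition. Equivalently, $h\in\mathfrak s$ if and only if $R(hz,z;w,w)=R(z,z;h^\top w,w)$ for all $z,w$. Polarizing the defining identity and applying it to $v$ gives
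$$hD(x,v)-D(x,v)h=D(hx,v)-D(x,h^\top v),\qquad h\in\mathfrak s.\tag{5}$$

**Lemma 3.** *All the matrices $B(u)$ and $D(u,v)$ belong to $\mathfrak s$.*

*Proof.* Since $\psi'(z)V(z)=I$, formula (4) gives
$$V_u^zG=\langle u,\nabla k(\psi(z)+\psi(w))\rangle-\langle u,z\rangle.$$
Subtracting the corresponding identity in $w$,
$$(V_u^z-V_u^w)G=\langle u,w\rangle-\langle u,z\rangle.$$
By (3), $V_u=u+B(u)+A_u$, where the three fields have degrees $0$, $1$ and $2$. Sort the monomials on both sides by their degree in $z$ minus their degree in $w$. By Lemma 2, this difference is zero throughout $G$. The identity therefore splits into
$$(\partial_u^z-A_u^w)G=\langle u,w\rangle,\tag{6}$$
$$(B(u)^z-B(u)^w)G=0,\tag{7}$$
$$(A_u^z-\partial_u^w)G=-\langle u,z\rangle.\tag{8}$$
The lowest terms of (6) give $G_1=\langle z,w\rangle$ and $\partial_u^zG_2=\langle A(w)u,z\rangle$. Hence $G_2=\frac12R(z,z;w,w)$. It follows that $h\in\mathfrak s$ if and only if $h^z-(h^\top)^w$ annihilates $G_2$. These operators preserve both degrees, so (7) gives $B(u)\in\mathfrak s$.

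Next, let $T=\partial_u^z-A_u^w$ and $\widetilde T=A_v^z-\partial_v^w$. By (6) and (8),
$$T\widetilde TG=-\langle u,v\rangle=\widetilde TTG.$$
On the other hand, (1) gives $T\widetilde T-\widetilde TT=D(u,v)^z-D(v,u)^w$. Since $D(v,u)=D(u,v)^\top$, we conclude that $D(u,v)\in\mathfrak s$. ∎

For the rest of Section 4.1, the family is irreducible.

**Lemma 4.** *A real matrix that commutes with all $B(u)$ and $D(u,v)$ is scalar. These matrices have no common invariant subspace in $\mathbb R^d$ or $\mathbb C^d$ other than zero and the whole space. In particular, $\mathfrak s$ has none.*

*Proof.* By (3), the commutant is stable under transposition. It suffices to treat its symmetric and skew-symmetric elements $J$.

Suppose that $J$ is symmetric and not scalar. Let $E_1$ be an eigenspace and $E_2=E_1^\perp$. Both are invariant under all $B(u)$ and $D(x,u)$. Thus $\kappa_3(u,y,v)=0$ and $R(x,y;u,v)=0$ whenever $y$ and $v$ lie in different summands. By their symmetries, both forms vanish on arguments from $E_1\cup E_2$ unless all the arguments lie in one summand. So $V(m)$ is block diagonal for every $m$. Near $0$, the function $k$ is then a sum of a function on $E_1$ and a function on $E_2$. Hence $\mathcal Q$ is a product, contrary to irreducibility.

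Suppose that $J\neq0$ is skew-symmetric, so that $d\ge2$. The matrix $J^2$ is symmetric and nonzero, hence scalar, and so $J$ is invertible. A totally symmetric trilinear form $t$ with $t(x,Jy,z)=-t(x,y,Jz)$ must vanish, because
$$t(Jx,y,z)=-t(x,Jy,z)=t(x,y,Jz)=-t(Jx,y,z).$$
Since $J$ commutes with each $B(x)$, this applies to $\kappa_3$, and $B=0$. Then (2) gives $\kappa_4(x,u,y,v)=\langle D(x,u)y,v\rangle$. The same argument applies to $\kappa_4(x,\cdot,\cdot,\cdot)$ and gives $D=0$. Now every symmetric matrix lies in the commutant, which contradicts the preceding paragraph.

Finally, take an invariant subspace of $\mathbb C^d$. Our set of matrices is real and stable under transposition, so the orthogonal projection onto this subspace commutes with it. The real and imaginary parts of the projection are therefore scalar, and the subspace is trivial. The real statement follows by complexification. ∎

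#### 4.1.4 The rank-one dichotomy

Let $\mathfrak s_{\mathbb C}\triangleq\mathfrak s+i\mathfrak s$. We distinguish two cases.

**Case I: $\mathfrak s_{\mathbb C}$ contains a matrix of rank one.** We show that the family is simple. This is automatic for $d=1$, so let $d\ge2$.

Let $\xi\eta^\top\in\mathfrak s_{\mathbb C}$, with $\xi,\eta\in\mathbb C^d$ nonzero. Then
$$\langle\eta,z\rangle R(\xi,z;w,w)=\langle\xi,w\rangle R(z,z;\eta,w).$$
If $\langle\xi,w\rangle=0$, then $R(\xi,z;w,w)=0$ for all $z$ outside a hyperplane, and hence for all $z$. So for each $z$, the quadratic form $w\mapsto R(\xi,z;w,w)$ is divisible by $\langle\xi,w\rangle$.

For $g\in\mathcal G$, the matrix $g\xi\eta^\top g^{-1}$ also belongs to $\mathfrak s_{\mathbb C}$. The divisibility therefore holds with $\xi$ replaced by any point of the orbit $\mathcal G\xi$. By Lemma 4, this orbit spans $\mathbb C^d$.

Let $x,y\in\mathcal G\xi$ be linearly independent over $\mathbb C$. The quadratic form $R(x,y;w,w)$ is divisible by both $\langle x,w\rangle$ and $\langle y,w\rangle$, so it is a multiple of their product. In other words, $x\odot y\triangleq\frac12(xy^\top+yx^\top)$ is an eigenvector of $\widehat A$.

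For each of the finitely many eigenvalues $a$ of $\widehat A$, consider the real-analytic map
$$(g_1,g_2)\longmapsto(\widehat A-a)(g_1\xi\odot g_2\xi)$$
on the connected manifold $\mathcal G\times\mathcal G$. The zero sets of these maps cover the nonempty open set on which $g_1\xi$ and $g_2\xi$ are independent. One zero set therefore has an interior point, and the corresponding map vanishes identically. Since the orbit spans $\mathbb C^d$, we get $\widehat A=a\cdot\mathrm{id}$.

Thus $A(m)=a\,mm^\top$. By Fact 1 and irreducibility, the family is an affine image of one of (F1)–(F5).

**Case II: $\mathfrak s_{\mathbb C}$ contains no matrix of rank one.** Here $d\ge2$, because $I\in\mathfrak s$. Also $A\neq0$, since otherwise $\mathfrak s$ would contain every matrix. We show that $V$ becomes homogeneous after a translation.

Let $\mathfrak g$ be the space of real polynomial vector fields $F$ such that $F'(m)\in\mathfrak s$ for every $m$. The Jacobian of $[F,H]$ is the sum of $H'F'-F'H'$ and of directional derivatives of the $\mathfrak s$-valued maps $H'$ and $-F'$. Hence $\mathfrak g$ is a Lie algebra. It is the direct sum of its subspaces $\mathfrak g_j$ of homogeneous fields of degree $j$, with $\mathfrak g_0=\mathbb R^d$ and $\mathfrak g_1=\mathfrak s$.

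**Lemma 5.** *The algebra $\mathfrak g$ is finite-dimensional.*

*Proof.* Describe $\mathfrak s$ by real linear equations $\sum_{j,l}c_{ijl}h_{jl}=0$, indexed by $i$. Put $\Lambda_{ij}(\eta)\triangleq\sum_lc_{ijl}\eta_l$. Then $F\in\mathfrak g$ if and only if $\Lambda(\partial)F=0$. Also, $\Lambda(\eta)\xi=0$ if and only if $\xi\eta^\top\in\mathfrak s_{\mathbb C}$.

In Case II, $\Lambda(\eta)$ is therefore injective for every nonzero $\eta\in\mathbb C^d$. Its $d\times d$ minors have no common zero except the origin. By the Nullstellensatz, the ideal they generate contains $\eta_1^n,\dots,\eta_d^n$ for some $n$.

Multiplying by adjugate matrices shows that each minor, viewed as a differential operator, annihilates every $F\in\mathfrak g$. Hence $\partial_l^nF=0$ for all $l$, which bounds the degree of $F$. ∎

**Lemma 6.** *There is a vector $e\in\mathbb R^d$ such that $B(m)=D(m,e)=2A(e,m)$ for all $m$.*

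*Proof.* We first show that the Killing form $\mathsf K(F,H)\triangleq\operatorname{trace}(\operatorname{ad}F\operatorname{ad}H)$ of $\mathfrak g$ is nondegenerate. Its kernel $\mathfrak r$ is an ideal. Suppose that $\mathfrak r\ne0$.

Bracketing with a constant field is differentiation, so $\mathfrak r$ contains a nonzero constant field. The space $\mathfrak r\cap\mathfrak g_0$ is $\mathfrak s$-invariant, so by Lemma 4 it equals $\mathfrak g_0$. Thus $\mathfrak r$ contains $h\triangleq[x,A_x]=D(x,x)$ for every $x$.

The matrix $h$ is symmetric. In an eigenbasis of $h$, the monomial vector fields are eigenvectors of $\operatorname{ad}h$ with real eigenvalues. On $\mathfrak g_0$, the operator $\operatorname{ad}h$ acts as $-h$. Hence
$$0=\mathsf K(h,h)\ge\operatorname{trace}(h^2),$$
and so $D(x,x)=0$ for all $x$. Then $R(x,y;u,v)$ is antisymmetric in $(x,u)$ and symmetric in $(x,y)$. The product of these two transpositions has order three and multiplies $R$ by $-1$. Thus $R=0$, which contradicts $A\neq0$. So $\mathsf K$ is nondegenerate.

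A field of degree $i$ shifts degrees by $i-1$ under $\operatorname{ad}$. Therefore $\mathsf K(\mathfrak g_i,\mathfrak g_j)=0$ unless $i+j=2$, and nondegeneracy gives $\dim\mathfrak g_2=\dim\mathfrak g_0=d$.

By (1) and Lemma 3, $v\mapsto A_v$ maps $\mathbb R^d$ into $\mathfrak g_2$. By the definition of $\mathfrak s$, its kernel is invariant under $h^\top$ for every $h\in\mathfrak s$. The kernel is not all of $\mathbb R^d$, so it is zero by Lemma 4. Hence every element of $\mathfrak g_2$ has the form $A_v$.

The field $m\mapsto\frac12B(m)m$ has Jacobian $B(m)$, which lies in $\mathfrak s$ by Lemma 3. It therefore equals $A_e$ for some $e$. Comparing Jacobians gives $B(m)=D(m,e)$, and transposing gives $B(m)=D(e,m)$. Finally,
$$B(m)u=B(u)m=D(e,u)m=2A(e,m)u.\qquad∎$$

**Lemma 7.** *We have $A(e)=I$, and hence $V(m)=A(m+e)$.*

*Proof.* By Lemma 6, $V(m)=C+A(m+e)$, where $C\triangleq I-A(e)$ is symmetric. In the variable $m+e$, the field $V_u$ is $Cu+A_u$. The linear part of the identity $[V_u,V_v]=0$ then reads
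$$D(Cu,v)=D(Cv,u).$$
So $R(Cu,y;v,w)$ is symmetric in $(u,v)$. It is also symmetric in $(v,w)$, and therefore in $(u,w)$. This says that $D(y,v)C$ is a symmetric matrix.

Let $\mathfrak h$ be the span of the matrices $D(y,v)$. By (3) and (5), it is an ideal of $\mathfrak s$ that is stable under transposition. We have shown that $hC=Ch^\top$ for all $h\in\mathfrak h$. For $h_1,h_2\in\mathfrak h$, it follows that
$$(h_1h_2-h_2h_1)C=h_1Ch_2^\top-h_2Ch_1^\top.$$
The left side is symmetric, because the commutator lies in $\mathfrak h$. The right side is skew-symmetric. So both vanish.

Suppose that $C\ne0$. Then the ideal $[\mathfrak h,\mathfrak h]$ of $\mathfrak s$ has a nonzero common kernel. This kernel is $\mathfrak s$-invariant, so it is all of $\mathbb R^d$, and $\mathfrak h$ is abelian.

Let $h\in\mathfrak h$ be symmetric or skew-symmetric, and let $s\in\mathfrak s$. Then $[h,[h,s]]=0$. Since $\operatorname{ad}h$ is diagonalizable over $\mathbb C$, we get $[h,s]=0$, and $h$ is scalar by Lemma 4. Thus $D(x,v)=\lambda(x,v)I$ for some bilinear form $\lambda$. The identity $D(x,v)y=D(y,v)x$ becomes $\lambda(x,v)y=\lambda(y,v)x$. As $d\ge2$, this forces $\lambda=0$, which contradicts $A\ne0$. ∎

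#### 4.1.5 Identifying the Wishart family

At this point Case II follows from [6]. The identities above also give a short direct argument, which we include.

Put $L(x)\triangleq\frac12B(x)=\frac12D(x,e)$ and $x\circ y\triangleq L(x)y$. This product is commutative, each $L(x)$ is symmetric, and $L(e)=A(e)=I$. Apply (5) to $h=L(x)$ and $D(y,e)=2L(y)$. Since $L(x)e=x$, we obtain
$$D(y,x)=2L(x\circ y)-2\big(L(x)L(y)-L(y)L(x)\big).\tag{9}$$
Evaluating (9) at the vector $y$ gives $A(y)=2L(y)^2-L(y^2)=P(y)$.

Let $\Delta\triangleq L(x)L(x^2)-L(x^2)L(x)$. By (9), $D(x,x)=2L(x^2)$ and $D(x^2,x)-D(x,x^2)=-4\Delta$. Applying (5) to $h=L(x)$ and $D(x,x)$ gives $2\Delta=-4\Delta$. So $\Delta=0$, and we have a Euclidean Jordan algebra.

An ideal of this algebra is invariant under all $B(u)$, and by (9) under all $D(u,v)$. By Lemma 4 the algebra is simple. Its rank is at least two, because $d\ge2$.

By Fact 2(a), $\langle x,y\rangle=p\operatorname{tr}(x\circ y)$ for some $p>0$. Define
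$$k_0(\theta)\triangleq-p\log\det(e-\theta)-\langle e,\theta\rangle.$$
By Fact 2(b) and Lemma 7,
$$\nabla k_0(\theta)=(e-\theta)^{-1}-e,\qquad\nabla^2k_0(\theta)=P\big((e-\theta)^{-1}\big)=V(\nabla k_0(\theta)).$$
Both $\nabla k(t\theta)$ and $\nabla k_0(t\theta)$ thus solve $\dot m=V(m)\theta$ with $m(0)=0$. Since $k(0)=k_0(0)=0$, we get $k=k_0$ near $0$.

The Laplace transform of a positive measure on the line is singular at each finite endpoint of its interval of convergence. Applying this along rays extends the equality $k=k_0$ to the convex set $e-\Omega$. Up to translation and scaling, the family is therefore generated by a measure with Laplace transform $\det(-\theta)^{-p}$. Fact 2(c) gives the admissible values of $p$. The family is an affine image of (F6), and Theorem 1 is proved. ∎

### 4.2 Proof of Theorem 2

By Theorem 1, condition (i) says that $\mathcal Q$ is a member of a quadratic family. All four conditions are affinely invariant, so we assume that $\mathcal Q$ has mean $0$ and covariance $I$.

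**(i) implies (ii).** Let $\ell=\deg f$. Let $\pi(X)$ be the $L^2$ projection of $f(Y)$ onto the polynomials in $X$ of degree at most $\ell$. Consider
$$H(z)\triangleq\mathbb E\big[(f(Y)-\pi(X))\,\mathcal L(z,U)\mathcal L(z,W)\big].$$
The first factor is a polynomial of degree at most $\ell$ in $(U,W,W')$. By independence and Lemma 2, $H$ is a polynomial of degree at most $\ell$.

On the other hand,
$$\mathcal L(z,U)\mathcal L(z,W)=e^{\langle\psi(z),X\rangle-2k(\psi(z))}.$$
The Taylor coefficients of order at most $\ell$ of this function are polynomials in $X$ of degree at most $\ell$. By the choice of $\pi$, the corresponding coefficients of $H$ vanish. Hence $H=0$, and so $\mathbb E[(f(Y)-\pi(X))e^{\langle\theta,X\rangle}]=0$ for $\theta$ near $0$. Uniqueness of Laplace transforms gives $\mathbb E[f(Y)\mid X]=\pi(X)$.

**(ii) implies (iii).** This follows from $\mathbb E[YY^\top\mid X]=\mathbb E[UU^\top\mid X]+I$.

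**(iii) implies (i).** We use characteristic functions, as in [3]. Since $U$ and $W$ are exchangeable, $\mathbb E[UW^\top\mid X]=\frac12XX^\top-\mathbb E[UU^\top\mid X]$. Thus
$$\mathbb E[UW^\top\mid X]=\Gamma_2(XX^\top)+\Gamma_1(X)+\Gamma_0,\tag{10}$$
where $\Gamma_2$ is a linear operator on symmetric matrices, $\Gamma_1$ is linear, and $\Gamma_0$ is constant. Let $\phi$ be the characteristic function of $\mathcal Q$.

We claim that $\Gamma_2$ is invertible. Let $M$ be a symmetric matrix orthogonal to its range. By (10), $\mathbb E[\langle MU,W\rangle\mid X]$ is affine in $X$. Since $U$ and $W$ are independent and centered, $\langle MU,W\rangle$ is orthogonal to all affine functions of $X$. So this conditional expectation is zero. Multiplying by $e^{i\langle t,X\rangle}$ and averaging gives $\langle M\nabla\phi(t),\nabla\phi(t)\rangle=0$. As $\nabla\phi(t)=-t+o(|t|)$, we get $M=0$, which proves the claim.

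For $t$ near $0$, define
$$m(t)\triangleq\frac{\mathbb E[Ue^{i\langle t,U\rangle}]}{\phi(t)},\qquad\Sigma(t)\triangleq\frac{\mathbb E[UU^\top e^{i\langle t,U\rangle}]}{\phi(t)}-m(t)m(t)^\top.$$
Then $m'=i\Sigma$. Multiplying (10) by $e^{i\langle t,X\rangle}/\phi(t)^2$ and averaging gives
$$mm^\top=\Gamma_2(2\Sigma+4mm^\top)+2\Gamma_1(m)+\Gamma_0.$$
Since $\Gamma_2$ is invertible, $\Sigma=V(m)$ for a real matrix polynomial $V$ of degree at most two.

For fixed $u$, the function $s\mapsto m(su)$ solves the polynomial differential equation $\dot m=iV(m)u$. It is therefore analytic near $0$. So is $\phi(su)$, whose logarithmic derivative is $i\langle m(su),u\rangle$. A law whose characteristic function is analytic near $0$ has a finite Laplace transform near $0$ [16, Section 7.1]. Applying this to each coordinate shows that $k$ is finite near $0$. Repeating the computation with $e^{\langle\theta,X\rangle}$ in place of $e^{i\langle t,X\rangle}$ gives $\nabla^2k=V(\nabla k)$ on $\Theta$, which is (i).

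**(i) is equivalent to (iv).** Lemma 2 gives (iv) with $\varphi=\psi$ and $c=e^{-k\circ\psi}$.

Conversely, assume (iv). The leading form of $S_\alpha$ is $(\varphi'(0)^\top x)^\alpha/\alpha!$. So the $S_\alpha$ with $|\alpha|\le\ell$ span the polynomials of degree at most $\ell$. By orthogonality, $c(z)\mathbb E[f(U)e^{\langle\varphi(z),U\rangle}]$ is a polynomial in $z$ of degree at most $\deg f$.

Taking $f=1$ gives $c=e^{-k\circ\varphi}$. Taking $f$ linear shows that the mean $\nabla k(\varphi(z))$ is affine in $z$, with invertible Jacobian $\varphi'(0)$. Taking $f$ quadratic shows that the covariance is quadratic in $z$, and hence in the mean. This holds near $0$, and by analyticity on all of $\mathcal M$. ∎

## 5 Conclusion and Outlook

We have shown that the simple quadratic families and the Wishart families generate all quadratic natural exponential families under products and affine maps. The main step was to turn the orthogonality of polynomial components of different degrees into symmetries of the second-moment kernel. We close with three questions.

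1. Cubic variance functions on the line were classified in [17]. Lemma 2 fails for them. Is there a replacement that leads to a classification in $\mathbb R^d$?
2. Theorem 2 assumes quadratic regression for every entry of $UU^\top$. For random matrices, one may assume it only for the matrix square, as in [18]. What is the full list of laws under this weaker assumption?
3. Theorem 2 supplies vector-valued and matrix-valued edge weights with polynomial regression. What are the sharp low-degree thresholds for testing dependence between graphs with these weights?

## Appendix A: The Basic Families

We check that the basic families exist and are quadratic, as is known from [6, 7], and that they are irreducible. The case (F1) is immediate. For irreducibility, we use the fact that a reducible family has a block diagonal variance function in suitable linear coordinates.

### A.1 Families (F2)–(F5)

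The multinomial family clearly exists. In (F3)–(F5), the Laplace transform has the form
$$\Big(g-\sum_{i\le j}e^{\theta_i}\Big)^{-p}=\sum_{n\in\mathbb Z_{\ge0}^j}\frac{\Gamma(p+|n|)}{\Gamma(p)\,n!}\,e^{\sum_in_i\theta_i}\,g^{-p-|n|},$$
where $g$ depends only on the remaining coordinates. In each case, $g^{-s}$ is a Laplace transform for all $s>0$.

- For $g=1$, this is trivial.
- For $g=\cos\theta_d$, it is the transform of Morris's hyperbolic law.
- For $g=-\theta_{j+1}-\frac12\sum_{i\ge j+2}\theta_i^2$, give $x_{j+1}>0$ the density $x_{j+1}^{s-1}/\Gamma(s)$. Let the later coordinates be conditionally independent $\mathcal N(0,x_{j+1})$ variables.

The series has positive coefficients, so these families exist.

In all four cases $k=-p\log f$, where $p=-N$ for (F2). Each second derivative of $f$ is a linear combination, with constant coefficients, of $f$ and its first derivatives. Indeed, the mixed derivatives vanish, and:

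- $\partial_i^2f=\partial_if$ for an exponential coordinate;
- $\partial_{j+1}^2f=0$ and $\partial_i^2f=\partial_{j+1}f$ for $i\ge j+2$ in (F4);
- $\partial_d^2f=-f+\sum_{i<d}\partial_if$ in (F5).

Since $\nabla f/f=-m/p$, it follows that
$$V(m)=\frac1p\,mm^\top-p\,\frac{\nabla^2f}{f}$$
equals $mm^\top/p$ plus an affine function of $m$. The quadratic part keeps this form in all linear coordinates, and it is never block diagonal as a polynomial in $m$. Hence these families are irreducible.

### A.2 Wishart families

Existence is Fact 2(c). By Fact 2(b), with respect to the trace form, the mean is $p(-\theta)^{-1}$ and $V(m)=P(m)/p$. So the family is quadratic.

Suppose that it is reducible. Then the algebra is a direct sum of nonzero subspaces $E_1,E_2$ with $\operatorname{tr}\big((P(m)u)\circ v\big)=0$ for all $u\in E_1$, $v\in E_2$ and $m\in\Omega$. Taking $m=e$ shows that $E_2=E_1^\perp$. The derivative of $P$ at $e$ in the direction $x$ is $2L(x)$, so $L(x)E_1\subset E_1$ for all $x$. Thus $E_1$ is a nontrivial ideal, which contradicts simplicity.
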